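# Pair-wise Inconsistency in Fully Connected Networks with a Common Covariance: The Plane Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hua and Wu detect conflicting measurements through the non-zero fixed points of a Bayesian EM algorithm on a Markov network. For two sources they showed that a large Mahalanobis distance produces such a fixed point. This paper asks how large the pair-wise distances must be for *all* the conflicts among $N$ sources to survive in one stable fixed point. For fully connected networks with a common isotropic covariance, we determine the order of this threshold in every dimension $n$. It equals 4 when $n=1$ and has order $N^{1-2/n}$ when $n\ge3$. In the plane, where perturbation gives only $O(\log N)$, it is at most 32 for every $N$, and its limit is at least 8. The planar upper bound extends to any common covariance, with a constant depending on its condition number. For uniform clutter in a disc with isotropic covariance, we also find the exact density above which every fixed point fuses a positive fraction of the measurements into one group.

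## 1 Introduction

Robust integration must decide which measurements conflict before it fuses them. Hua and Wu [1] attach an unknown variance to each edge of a Markov network and estimate it by a Bayesian EM algorithm. A variance that stays away from zero marks an inconsistent pair, and a majority rule then removes the false measurements. Their Theorem 3.3 justifies this for two sources. In the isotropic case, a non-zero fixed point exists exactly when a normalized Mahalanobis distance $d$ is at least 4.

The method is used, however, on larger and often fully connected networks. There each estimate is attracted by all the others, and the accumulated attraction can erase a conflict. Three measurements forming an equilateral triangle with $d=5$ are pair-wise inconsistent, yet their network has only the zero fixed point. This raises two questions. (a) Is there a pair-wise threshold that is safe for networks of every size? (b) How dense can clutter be before the network is forced to fuse a substantial part of it?

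We answer (a) for a common isotropic covariance. Such a threshold exists in dimensions one and two, and in no higher dimension. The result covers groups of sources of arbitrary sizes, such as a set of agreeing measurements surrounded by outliers. We answer (b) for uniform clutter in a disc with covariance $\tau^2I$, where the critical density is $1/(8\pi\tau^2)$.

The planar case of (a) is the main result. The influence of a third source on a pair decays as the inverse square of its distance, and these influences are not summable in the plane. We avoid summing them. Each group is spread over a disc, and we show that a descent step keeps the discs disjoint.

To our knowledge these questions have not been studied. The closest results after [1] are the recovery theorems for convex clustering [2, 3]. They bound every attraction in absolute value, and with all pairs coupled at a fixed strength they require a separation that grows with $N$. For Newtonian attraction, Carrillo and Santambrogio [4] bound the density after a proximal step, and Craig, Kim and Yao [5] study aggregation under a density cap. Both treat densities, whereas our difficulty is the collision of point masses. Our proof borrows three known devices: the smearing of charges, used for repulsive Coulomb systems by Lieb, Rougerie and Yngvason [6] among others; the concave–convex procedure [7]; and the principle that convex envelopes preserve supersolutions [8].

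## 2 Formulation of fully connected integration

There are $N$ measurements $z_i\in\mathbb R^n$ with a common covariance $\Sigma$, and every two sources are neighbors. In the notation of [1] we take $A_{ij}=I$ and $\mu_{ij}=0$. Offsets of the form $\mu_{ij}=\mu_i-\mu_j$ reduce to this case by translation. As in the theorem of [1], the E-step is solved exactly and no regularization constant is added.

Write $\Sigma=\tau^2W^{-1}$ with $\operatorname{tr}W=n$, and let $\|y\|_W^2=y^TWy$. The isotropic case is $W=I$. We measure lengths in units of $\tau\sqrt n$ and edge variances $s_{ij}$ in units of $\tau^2$. The Bayesian EM becomes

$$
\xi\leftarrow\arg\min_\xi\ \frac12\sum_i\|\xi_i-z_i\|_W^2+\sum_{i<j}\frac{|\xi_i-\xi_j|^2}{2s_{ij}},\qquad s_{ij}\leftarrow|\xi_i-\xi_j|^2,\tag{1}
$$

where $s_{ij}=0$ imposes $\xi_i=\xi_j$.

A fixed point partitions the sources into *groups* with equal estimates. Its variances vanish within groups and are positive between them. Let group $a$ have size $m_a$, mean measurement $u_a$ and estimate $x_a$. Write $x_{ab}=x_a-x_b$, similarly $u_{ab}$, and $\iota(y)=y/|y|^2$. By Eq. 1, the fixed points with a given partition are the solutions, with distinct $x_a$, of

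$$
Wu_a=Wx_a+f_a(x),\qquad f_a(x)=\sum_{b\ne a}m_b\,\iota(x_{ab}).\tag{2}
$$

These are the critical points of

$$
E(x)=\frac12\sum_am_a\|x_a-u_a\|_W^2+V(x),\qquad V(x)=\sum_{a<b}m_am_b\log|x_{ab}|.\tag{3}
$$

The distance between two groups is

$$
d_{ab}=\frac{\|u_{ab}\|_W^2}{m_a+m_b}.\tag{4}
$$

For two single sources this is the distance $d$ of [1]. If $W=I$ and there are only two groups, Eq. 2 reduces to $|u_{12}|=|x_{12}|+(m_1+m_2)/|x_{12}|$. This is solvable exactly when $d_{12}\ge4$.

## 3 Stability of pair-wise inconsistency

The energy $E$ tends to $-\infty$ whenever two groups collide, so we look for local minima.

**Definition 3.1** A *well* is a non-empty compact set $\mathcal D$ of configurations with distinct points, such that every minimizer of $E$ on $\mathcal D$ lies in the interior of $\mathcal D$. A partition is *stable* if its energy has a well.

A strict local minimum gives a well, and every well contains a local minimum. The next proposition, proved in App. B, gives the algorithmic meaning of the definition.

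**Proposition 3.2** For a stable partition there is a non-empty open set of positive initial variances from which Eq. 1 drives all variances within groups to zero and keeps all variances between groups bounded away from zero.

Let $B_n(N)$ be the infimum of the numbers $B>0$ with the following property: for $W=I$ and any set of at most $N$ measurements in $\mathbb R^n$, every partition with $d_{ab}>B$ for all $a\ne b$ is stable.

**Theorem 3.3** In the setting of Sec. 2, let $N\ge2$.

(a) $B_1(N)=4$.

(b) $B_2(N)\le32$, and $\lim_{N\to\infty}B_2(N)\ge8$. More generally, if $n=2$ and $\Sigma$ has condition number $\kappa$, a partition is stable whenever

$$
d_{ab}>16(1+\kappa)\quad\text{for all }a\ne b.\tag{5}
$$

(c) For $n\ge3$,

$$
\tfrac12N^{1-2/n}\le B_n(N)\le576\,N^{1-2/n}.\tag{6}
$$

Moreover, for $W=I$ there are $N$ measurements with all $d_{ij}\ge\frac12N^{1-2/n}$ whose only fixed point is zero.

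App. A contains the proof. Some remarks help to interpret the theorem.

- On the line, the two-source constant of [1] remains exact for any number of sources.
- In mechanical terms, (b) concerns planar point masses with Newtonian attraction, each tied to an anchor by a spring whose stiffness is proportional to its mass. A pair-wise condition on the anchors guarantees a stable equilibrium without collisions, however many masses there are.
- The upper bound in (c) controls $\sum_bm_b/|u_{ab}|^2$. On a planar grid of fixed spacing this sum grows like $\log N$, so that argument cannot give (b).
- The majority rule of [1] accepts a source exactly when its group has more than $N/2$ members. In the examples of (c) it rejects nothing at any fixed point, although all pair-wise distances tend to infinity with $N$.

## 4 Loss of inconsistency in dense networks

The examples in Theorem 3.3(c) rest on the following observation.

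**Lemma 4.1** If $W=I$ and the measurements have diameter less than $2\sqrt N$, then zero is the only fixed point.

For random clutter in the plane, the onset of forced fusion can be located exactly.

**Theorem 4.2** Let $n=2$ and $\Sigma=\tau^2I$. In the original units, let the $N$ measurements be independent and uniform in a disc of area $N/\rho$. Put $\rho_c=1/(8\pi\tau^2)$ and fix $\varepsilon>0$. The following hold with probability tending to one as $N\to\infty$.

(a) If $\rho>\rho_c$, every fixed point has a group of at least $(1-\rho_c/\rho-\varepsilon)N$ sources.

(b) If $\rho<\rho_c$, some stable partition has at most $\varepsilon N$ sources in each group.

Both results are proved in App. C. In particular, when $\rho>2\rho_c$, with probability tending to one the majority rule accepts most of the clutter at every fixed point.

## 5 A two-stage procedure for planar measurements

The proof of Theorem 3.3(b) gives a way to construct fixed points for arbitrary planar data with a common covariance.

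1. **Grouping.** Start with single sources. While two groups violate Eq. 5, merge them.
2. **Integration.** Start with $x_a=Wu_a$. Let $\nu_x$ be the sum over $a$ of the measures with density $1/\pi$ on the disc of center $x_a$ and radius $\sqrt{m_a}$. Simultaneously replace every $x_a$ by a global minimizer of

$$
\psi_a(y)=\tfrac12\|y-u_a\|_W^2+U_x(y),\qquad U_x(y)=\int\log|y-p|\,d\nu_x(p),\tag{7}
$$

and repeat.

**Corollary 5.1** For any order of merging, Stage 1 ends in a stable partition. The iterates of Stage 2 are bounded, and each of their limit points is a fixed point of the Bayesian EM with exactly that partition.

The proof is in App. D.

## 6 Illustrative examples

**A triangle.** Let $W=I$. Three measurements at mutual distance $\sqrt{10}$ have $d_{ij}=5$. Since $\sqrt{10}<2\sqrt3$, Lemma 4.1 leaves only the zero fixed point.

**Two grids.** Let $W=I$ and place $10^4$ measurements on a grid of spacing 11, so that $d_{ij}\ge60.5$. For the $100\times100$ grid in the plane, the partition into single sources is stable. The $10\times10\times10\times10$ grid in $\mathbb R^4$ has diameter $198<200$, so all its measurements are declared consistent.

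**Unequal variances.** Some assumption on the covariances is necessary, even for $n=1$. In the original units, put source 0 at $D$ with variance 1, where $D^2<4(N-1)$. Put source $j$ at $j\sqrt t$ with variance $t^2$, for $1\le j<N$. As $t\to0$, the smallest pair-wise distance tends to $D^2$.

Suppose that the energy, now with data terms weighted by the inverse variances, has a local minimum with distinct estimates for a sequence $t\to0$. The diagonal of the Hessian gives $|x_0-x_j|\ge1$ and $\sum_{l\ne j}(x_j-x_l)^{-2}\le t^{-2}$ for $j\ge1$. Stationarity and the Cauchy–Schwarz inequality then give $|x_j-z_j|\le t\sqrt N$. Hence $x_j\to0$, and a limit of $x_0$ solves $x_0+(N-1)/x_0=D$, which is impossible. With unrestricted variances the threshold is therefore at least $4(N-1)$.

## 7 Conclusions and future work

In fully connected networks with a common isotropic covariance, a pair-wise test with a fixed threshold guarantees stable joint inconsistency exactly in dimensions one and two. The limiting planar threshold lies in $[8,32]$. We have not determined it, and we conjecture that it is 8. Our positive results give existence and an open set of successful initializations. Whether the trace initialization of [1] reaches these partitions remains open.

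## A Proof of Theorem 3.3

### A.1 Part (a)

Two sources show that $B_1(N)\ge4$. Conversely, assume all $d_{ab}>4$ and order the groups so that $u_1<\dots<u_k$. Put $\gamma_a=\sqrt{m_a+m_{a+1}}$ and minimize $E$ subject to $x_{a+1}-x_a\ge\gamma_a$. On this set $V\ge0$, so sublevel sets of $E$ are compact.

Let $G_a=x_a-u_a+f_a(x)$. At a minimizer there are multipliers $\lambda_a\ge0$ with $m_aG_a=\lambda_{a-1}-\lambda_a$. They vanish on inactive constraints, and $\lambda_0=\lambda_k=0$.

Suppose some constraint is active, and choose an active $a$ with the largest multiplier. Then $G_{a+1}\ge0\ge G_a$. However, $1/(x_{a+1}-x_c)<1/(x_a-x_c)$ for every $c\notin\{a,a+1\}$. Therefore

$$
G_{a+1}-G_a\le\gamma_a+\frac{m_a+m_{a+1}}{\gamma_a}-(u_{a+1}-u_a)<0,
$$

a contradiction. All minimizers are thus interior, and the feasible points with $E\le\min E+1$ form a well. ∎

### A.2 Part (b), upper bound

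A bound on the Laplacian does not bound the Hessian. It does, however, control global minimizers.

**Lemma A.1** Let $\phi:\mathbb R^2\to\mathbb R$ be continuous, with $\phi(y)/|y|\to\infty$ at infinity and $\Delta\phi\le4$ in the sense of distributions. If $y$ minimizes $\phi-\langle\zeta,\cdot\rangle$ and $y'$ minimizes $\phi-\langle\zeta',\cdot\rangle$, then $|\zeta-\zeta'|\le4|y-y'|$.

*Proof.* Let $\Psi$ be the largest convex function below $\phi$, and let $A_r$ denote averaging over circles of radius $r$. Since $\phi-|\cdot|^2$ is superharmonic,

$$
A_r\Psi-r^2\le A_r\phi-r^2\le\phi.
$$

The left side is convex, so it is at most $\Psi$. Hence $\Psi-|\cdot|^2$ is superharmonic, that is, $\Delta\Psi\le4$.

Every mollification of $\Psi$ has a positive semidefinite Hessian of trace at most 4, and so has a 4-Lipschitz gradient. Passing to the limit, $\Psi$ is $C^1$ with a 4-Lipschitz gradient.

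The affine function $\phi(y)+\langle\zeta,\cdot-y\rangle$ lies below $\phi$, hence below $\Psi$, and touches $\Psi$ at $y$. Thus $\nabla\Psi(y)=\zeta$. Likewise $\nabla\Psi(y')=\zeta'$. ∎

Put $r_a=\sqrt{m_a}$. The smallest eigenvalue of $W$ is $2/(1+\kappa)$, so Eq. 5 gives

$$
|Wu_{ab}|^2>32(m_a+m_b)\ge16(r_a+r_b)^2.\tag{8}
$$

Let $\mathcal K=\{x:|x_{ab}|\ge r_a+r_b\text{ for all }a\ne b\}$. For $x\in\mathcal K$, the discs defining $\nu_x$ in Sec. 5 have disjoint interiors. So $\nu_x$ has density at most $1/\pi$, and its total mass is $N$.

**Step 1: the update keeps the discs apart.** Fix $x\in\mathcal K$ and put $\phi=\frac12\|\cdot\|_W^2+U_x$. The potential $U_x$ is continuous and bounded below, and

$$
\Delta\phi=\operatorname{tr}W+2\pi\nu_x\le4.
$$

Up to a constant, the function $\psi_a$ of Eq. 7 equals $\phi-\langle Wu_a,\cdot\rangle$. By Lemma A.1 and Eq. 8, any global minimizers $x_a'$ of the $\psi_a$ satisfy

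$$
|x'_{ab}|\ge\tfrac14|Wu_{ab}|>r_a+r_b.\tag{9}
$$

**Step 2: the update does not increase $E$.** Write $\mathcal I(\mu,\nu)=\iint\log|p-q|\,d\mu(p)\,d\nu(q)$. The potential of the $a$-th disc is $m_a\log|y-x_a|+w_a(y-x_a)$, where

$$
w_a(y)=m_a\Big(\frac{t^2-1}{2}-\log t\Big)\ge0\quad\text{for }t=\frac{|y|}{r_a}<1,
$$

and $w_a=0$ elsewhere. Disjoint discs therefore interact as point masses. On $\mathcal K$ this gives $\frac12\mathcal I(\nu_x,\nu_x)=V(x)+\text{const}$.

For any $x,x'\in\mathcal K$, the density bound gives

$$
\mathcal I(\nu_{x'},\nu_x)=\sum_a\Big[m_aU_x(x_a')+\int w_a(y-x_a')\,d\nu_x(y)\Big]\le\sum_a\Big[m_aU_x(x_a')+\frac1\pi\int w_a\Big],
$$

with equality when $x'=x$.

The signed measure $\eta=\nu_{x'}-\nu_x$ has compact support, bounded density and total mass zero. Such a measure satisfies $\mathcal I(\eta,\eta)\le0$ [9, Lemma I.1.8]. Consequently

$$
V(x')-V(x)=\mathcal I(\eta,\nu_x)+\tfrac12\mathcal I(\eta,\eta)\le\sum_am_a\big[U_x(x_a')-U_x(x_a)\big].
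$$

Adding the quadratic terms yields

$$
E(x')-E(x)\le\sum_am_a\big[\psi_a(x_a')-\psi_a(x_a)\big]\qquad(x,x'\in\mathcal K).\tag{10}
$$

**Step 3: the well.** Since $V\ge0$ on $\mathcal K$, the sublevel sets of $E$ in $\mathcal K$ are compact. Let $x$ be any minimizer of $E$ on $\mathcal K$, and take $x'$ from Step 1. Then $x'\in\mathcal K$, so the left side of Eq. 10 is non-negative. Each term on the right is non-positive, so each vanishes.

Thus $x_a$ itself minimizes $\psi_a$ for every $a$, and Eq. 9 applies to $x$. Every minimizer is therefore interior to $\mathcal K$, and $\mathcal K\cap\{E\le\min_{\mathcal K}E+1\}$ is a well. Taking $\kappa=1$ gives $B_2(N)\le32$. ∎

### A.3 Part (b), lower bound

We use a hierarchy of large distant groups to imitate an anisotropic covariance. Identify $\mathbb R^2$ with $\mathbb C$. Then

$$
V''(x)[v]=-\operatorname{Re}Q(v),\qquad Q(v)=\sum_{a<b}m_am_b\frac{(v_a-v_b)^2}{x_{ab}^2}.\tag{11}
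$$

Call a critical point *semistable* if $E''\succeq0$ there. Every well contains a semistable point. Since $W\preceq2I$, multiplying $v$ by a suitable phase shows that $|Q(v)|\le2\sum_am_a|v_a|^2$ at such a point.

Apply this first with $v_a=1$ and all other entries zero. Then apply it with $(v_a,v_b)=(1,\pm1)$ and all other entries zero; the two values of $Q$ differ by $4m_am_b/x_{ab}^2$. We obtain

$$
\Big|\sum_{b\ne a}\frac{m_b}{x_{ab}^2}\Big|\le2,\qquad|x_{ab}|^2\ge\frac{m_am_b}{m_a+m_b}\ge\frac12.\tag{12}
$$

Fix $0<B<8$ and put $W_h=\operatorname{diag}(1+h,1-h)$ for $0\le h<1$. Call $h$ *bad* if there are sizes $m_a$ and points $\zeta_a$ with $|\zeta_{ab}|^2>B(m_a+m_b)$ such that the problem with $W=W_h$ and $W_hu_a=\zeta_a$ has no semistable point. Since $B_2(N)$ is non-decreasing, it suffices to show that $0$ is bad.

**A bad value near 1.** Choose $h^*\in(0,1)$ with $4(1+h^*)>B$. Take two single sources with $\zeta_{12}=\delta e_1$, where $\delta>0$ and $2B<\delta^2<8(1+h^*)$. Eq. 2 forces $x_{12}=ge_1$ with $g>0$ and

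$$
\delta=(1+h^*)g+2/g\ge\sqrt{8(1+h^*)}.
$$

This is impossible, so $h^*$ is bad.

**Descent to 0.** Let $q=h^*/\ell$, with the integer $\ell$ so large that $q<1-h^*$ and $Bq<(1-h^*)^2$. We show that if $0\le h\le h^*-q$ and $h+q$ is bad, then $h$ is bad. Applying this $\ell$ times finishes the proof.

Let groups $1,\dots,k$ witness that $h+q$ is bad. Add a group $0$ of size $M$ with

$$
\zeta_0=-L\sqrt M\,e_2,\qquad L=(1-h+q)/\sqrt q.
$$

Since $L^2>B$, the separation condition holds for large $M$. Suppose that the enlarged problem, with $W=W_h$, has semistable points for a sequence $M\to\infty$.

For $a\ge1$ put $y_a=x_{a0}/\sqrt M$ and $g_a=\sum_{b\ge1,\,b\ne a}m_b\iota(x_{ab})$. By Eq. 12, the $g_a$ and $f_0$ are bounded, and the $y_a$ are bounded away from zero. Eq. 2 reads

$$
\zeta_a=W_hx_a+\sqrt M\,\iota(y_a)+g_a.\tag{13}
$$

Subtracting the equation of group $0$ gives $W_hy_a+\iota(y_a)\to Le_2$. Along a subsequence, each $y_a$ therefore tends to $te_2$, where $(1-h)t+1/t=L$. The two roots are $t_+=1/\sqrt q$ and $t_-=\sqrt q/(1-h)$.

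Let $A$ be the set of groups with root $t_-$. Take $v_a=e_2$ on $A$ and $v_a=0$ elsewhere. Groups with different roots move infinitely far apart, so

$$
E''[v]\to\sum_{a\in A}m_a\Big(1-h-\frac{(1-h)^2}{q}\Big).
$$

The bracket is negative, so $A$ is empty.

The derivative of $\iota$ at $t_+e_2$ is $\operatorname{diag}(q,-q)$. Subtracting two instances of Eq. 13 now gives

$$
\zeta_{ab}=(W_{h+q}+o(1))\,x_{ab}+g_a-g_b\qquad(a,b\ge1).
$$

These $x_{ab}$ are therefore bounded. Along a further subsequence they converge to the differences of a configuration $\hat x$, whose points are distinct by Eq. 12. The vector $\zeta_a-W_{h+q}\hat x_a-f_a(\hat x)$ does not depend on $a$, and translating $\hat x$ makes it zero.

So $\hat x$ is critical for the original problem with $W_{h+q}$. Its Hessian is the limit of the enlarged Hessians restricted to $v_0=0$. Hence $\hat x$ is semistable, a contradiction. ∎

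### A.4 Part (c)

**Lower bound.** Let $\delta=N^{1/2-1/n}$. Take a maximal set of points at mutual distance at least $\delta$ in the open ball of radius $\sqrt N$. The balls of radius $\delta$ about these points cover that ball, so there are at least $(\sqrt N/\delta)^n=N$ points. Any $N$ of them have $d_{ij}\ge\delta^2/2$ and diameter less than $2\sqrt N$. Lemma 4.1 applies.

**Upper bound.** Assume all $d_{ab}>B=576N^{1-2/n}$, and put $S(x)=\max_a\sum_{c\ne a}m_c/|x_{ac}|^2$. The balls with centers $u_c$ and radii $\sqrt{Bm_c/2}$ are disjoint. If $0<|u_{ac}|\le t$, the $c$-th ball lies within distance $2t$ of $u_a$. Comparing volumes and using $m_c\le m_c^{n/2}$, the total size of these groups is at most $(8t^2/B)^{n/2}$. Therefore

$$
S(u)\le\int_0^\infty\frac2{t^3}\min\{N,(8t^2/B)^{n/2}\}\,dt=\frac{8n}{n-2}\,\frac{N^{1-2/n}}B\le\frac1{24}.
$$

Consider the compact convex set of configurations with $\sum_am_a(x_a-u_a)=0$ and $|x_{ab}-u_{ab}|\le\frac12|u_{ab}|$ for all $a,b$. On this set $S(x)\le1/6$. The identity $|\iota(y)-\iota(y')|=|y-y'|/(|y||y'|)$ gives

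$$
|f_a-f_b|\le|x_{ab}|\Big(\frac{m_a+m_b}{|x_{ab}|^2}+\sum_{c\ne a,b}\frac{m_c}{|x_{ac}||x_{bc}|}\Big)\le2S(x)|x_{ab}|\le\tfrac12|u_{ab}|.
$$

Also $\sum_am_af_a=0$. So $x\mapsto u-f(x)$ maps the set into itself, and Brouwer's theorem gives a solution of Eq. 2. At that solution,

$$
E''[v]\ge\sum_am_a|v_a|^2-\sum_{a<b}m_am_b\frac{|v_a-v_b|^2}{|x_{ab}|^2}\ge(1-2S(x))\sum_am_a|v_a|^2.
$$

It is therefore a strict local minimum. ∎

## B Proof of Proposition 3.2

Let $\mathcal D$ be a well and $E_0=\min_{\mathcal D}E$. Constants $C$ depend only on the data and on $\mathcal D$. For $x\in\mathcal D$, let $s(x)$ equal $|x_{ab}|^2$ between groups $a$ and $b$, and zero within groups. Let $Tx$ be the group estimates that the E-step produces from $s(x)$.

The map $T$ is continuous and fixes the minimizers. The inequality $\log t\le(t^2-1)/2$ gives $E(Tx)\le E(x)$. By compactness there is $\eta>0$ such that the $\eta$-ball about $Tx$ lies in $\mathcal D$ whenever $x\in\mathcal D$ and $E(x)\le E_0+\eta$.

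Suppose $s$ is at most $\alpha$ within groups and differs from $s(x)$ by at most $\beta$ between groups, with $\alpha,\beta$ small. Let $\xi$ be the output of the E-step. It is bounded, by comparison with $\xi=0$. Let $x'$ be its group means, and let $\delta$ be the largest distance between two estimates in one group.

Replacing each estimate by its group mean removes terms worth at least $\delta^2/(2\alpha)$ from the objective in Eq. 1. It changes the remaining terms by at most $C\delta$. Hence $\delta\le C\alpha$.

Summing the E-step equations over each group cancels the internal terms. What remains is the linear system for $Tx$, evaluated at $x'$, with an error of at most $C(\delta+\beta)$. That system is uniformly positive definite, so $|x'-Tx|\le C(\alpha+\beta)$. After the M-step, the new parameters relative to $x'$ satisfy

$$
\alpha'\le C\alpha^2,\qquad\beta'\le C\alpha,\qquad E(x')\le E(x)+C(\alpha+\beta).
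$$

Start from any positive $s$ close enough to $s(x^*)$, where $x^*$ is a minimizer. The first two inequalities make the sum of $\alpha+\beta$ over all steps as small as we wish. By induction, the group means stay in $\mathcal D\cap\{E\le E_0+\eta\}$, and $\alpha,\beta\to0$. The distances $|x_{ab}|$ are bounded away from zero on $\mathcal D$, which proves the claim. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

**Lemma 4.1.** Suppose a fixed point has at least two groups. Choose $a,b$ maximizing $D=|x_{ab}|$, and put $e=x_{ab}/D$. Eq. 2 gives

$$
\langle u_{ab},e\rangle=D+\frac{m_a+m_b}D+\sum_{c\ne a,b}m_c\Big(\frac{\langle x_{ac},e\rangle}{|x_{ac}|^2}+\frac{\langle x_{cb},e\rangle}{|x_{cb}|^2}\Big).
$$

By maximality, the two numerators are non-negative and both denominators are at most $D^2$. The numerators sum to $D$. Hence $|u_{ab}|\ge D+N/D\ge2\sqrt N$. The group means lie in the convex hull of the measurements, so this contradicts the hypothesis. ∎

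For Theorem 4.2, center the disc at the origin. In the units of Sec. 2 its radius is $R\sqrt N$, where $R^2=4\rho_c/\rho$.

**Theorem 4.2(a).** The classical virial identity for the logarithmic potential is $\sum_am_a\langle x_a,f_a\rangle=\sum_{a<b}m_am_b$. At every fixed point it gives

$$
\sum_i|z_i|^2\ge\sum_am_a|x_a+f_a|^2\ge4\sum_{a<b}m_am_b\ge2N\big(N-\max_am_a\big).
$$

By the law of large numbers, $N^{-2}\sum_i|z_i|^2\to R^2/2=2\rho_c/\rho$ in probability. The claim follows. ∎

**Theorem 4.2(b).** Divide sizes by $N$ and lengths by $\sqrt N$. This changes $E$ only by a positive factor and an additive constant. The measurements are now copies of $RY$, with $Y$ uniform on the unit disc and $R>2$. Choose $\lambda>1$ such that $\theta=(\lambda+1/\lambda)/R<1$.

*A stable target.* For $k$ groups with $m_a=1/k$, let $p$ minimize $\frac12\sum_am_a|p_a|^2-V(p)$. These points are $\sqrt{1-1/k}$ times a weighted Fekete set for the weight $e^{-|y|^2/2}$. Such sets lie in the closed unit disc, and their empirical measures converge weakly to the law of $Y$ [9, Sec. III.1].

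Minimality gives $f_a(p)=p_a$, hence $\sum_ap_a=0$. It also gives $V''(p)[v]\le\sum_am_a|v_a|^2$. Replacing $v$ by $iv$ in Eq. 11 gives $V''(p)[v]\ge-\sum_am_a|v_a|^2$. Therefore $x=\lambda p$ solves Eq. 2 for the means $u_a=R\theta p_a$, and

$$
E''[v]\ge(1-\lambda^{-2})\sum_am_a|v_a|^2.
$$

So these sizes and means admit a well. The well persists under small changes of the sizes and means.

*Realizing the target.* Let $P$ be uniform on $\{p_a\}$, and let $\omega_k\to0$ be the Wasserstein-1 distance between the laws of $P$ and $Y$. We claim that for large $k$,

$$
\mathbb Eg(\theta P)\le\mathbb Eg(Y)\quad\text{for every convex }g:\mathbb R^2\to\mathbb R.\tag{14}
$$

Both variables have mean zero, so we may subtract an affine function and assume $g\ge0=g(0)$. Jensen's inequality on discs of radius $(1-\theta)/2$ gives $g(y)\le4(1-\theta)^{-2}\mathbb Eg(Y)$ for $|y|\le(1+\theta)/2$. So $g$ has Lipschitz constant at most $8(1-\theta)^{-3}\mathbb Eg(Y)$ on the disc of radius $\theta$. Since $g(\theta y)\le\theta g(y)$,

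$$
\mathbb Eg(\theta P)\le\big(\theta+8(1-\theta)^{-3}\omega_k\big)\,\mathbb Eg(Y).
$$

This proves Eq. 14. Fix such a $k$ with $k>1/\varepsilon$.

Strassen's theorem [10] states that, for integrable vectors, the convex ordering in Eq. 14 yields a coupling with $\mathbb E[Y\mid P]=\theta P$. Independently assign each measurement $RY_i$ to group $a$ with probability $\Pr(P=p_a\mid Y=Y_i)$. By the law of large numbers, the relative group sizes tend to $1/k$ and the group means tend to $R\theta p_a$. With probability tending to one, this partition is stable and all its groups have at most $\varepsilon N$ members. ∎

## D Proof of Corollary 5.1

Stage 1 stops after at most $N-1$ merges. Its partition satisfies Eq. 5 and is stable by Theorem 3.3(b).

By Eqs. 8 and 9, all iterates of Stage 2 lie in $\mathcal K$. By Eq. 10, their energies are non-increasing. They are also non-negative, so the iterates are bounded and the gaps $\psi_a(x_a)-\min\psi_a$ tend to zero.

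The potential $U_x(y)$ is jointly continuous in $x$ and $y$. At any limit point $x\in\mathcal K$, each $x_a$ therefore minimizes the corresponding $\psi_a$. Near $x_a$,

$$
U_x(y)=\tfrac12|y-x_a|^2+\sum_{b\ne a}m_b\log|y-x_b|+\text{const},
$$

so the condition $\nabla\psi_a(x_a)=0$ is exactly Eq. 2. ∎
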